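\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite}
\usepackage[margin=1.4in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{deff}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{rmk}{Remark}[section]
\newtheorem{exmp}{Example}[section]

\begin{document}

\title{\normalsize\textbf{ON THE LOCAL $\mathcal{L}_2$-GAIN OF EVENT-TRIGGERED
CONTROL SYSTEMS: A PROOF BY INTEGRABILITY}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\small
This note gives a short proof of the theorem of Ghodrat and Marquez that their
triggering rule preserves the local $\mathcal{L}_2$-gain of a nonlinear state
feedback design. As in their work, plant and feedback are locally Lipschitz, a
storage function certifies the continuous-time gain, and a Lyapunov function
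certifies input-to-state stability with respect to the sampling error, uniformly
over the admissible disturbances. The decay rate of the Lyapunov function is
integrable along trajectories, so a term dominated by it cannot affect the gain.
This replaces the cross-term cancellation of the original proof and removes its
Lipschitz conditions on the gradient bound, the inverse decay rate and the error
gain. If, near the origin, the decay rate is at least quadratic and the storage
gradient is at most linear, the same argument shows that Tabuada's unmodified
rule already preserves the gain. An example compares the two rules.
\end{abstract}

\section{Introduction}

An event-based controller saves communication by refreshing the actuator only
when a monitored error reaches a threshold. The feedback law is often designed
beforehand in continuous time, and one must then decide which of its guarantees
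survive the implementation.

Reference \cite{astrom} demonstrated the benefit of event-based sampling for
first order stochastic systems. Reference \cite{tabuada} treats nonlinear
stabilization: if the loop is input-to-state stable (ISS) with respect to the
sampling error, a state-dependent threshold retains a fixed fraction of the decay
of the ISS Lyapunov function. On the side of performance, \cite{wang} establishes
a finite $\mathcal{L}_2$-gain for self-triggered linear systems whose
disturbances are bounded by a multiple of the state norm. Reference
\cite{borgers} shows that, without some restriction of this kind, arbitrarily
small disturbances can make the events of a relative threshold accumulate.

Our subject is the main theorem of Ghodrat and Marquez \cite[Theorem 3.1]{gm},
according to which a tightened version of the rule of \cite{tabuada} preserves
the local $\mathcal{L}_2$-gain of a nonlinear design. Their proof is a
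cancellation. A lemma reserves a negative cross term in the derivative of the
Lyapunov function $V$. The effect of sampling on the storage function $W$ is
bounded by exactly that term, and $V+W$ is shown to be a storage function. To
make the two terms match, the rule contains Lipschitz constants of the plant and
the feedback and a bound on $\nabla W$. Reference \cite{gm2} extends the design
to disturbances not bounded by the state, at the price of a larger gain. It again
adds the two functions and places a cross term in the rule. We know of no other
proof of the theorem.

The contribution of this note is twofold. First, we prove the theorem without
arranging any cancellation. The inequality of \cite{tabuada} already makes the
decay rate of $V$ integrable, with integral at most a multiple of $V(x_0)$. Any
term bounded by a constant times this rate, however large the constant, therefore
contributes only to the initial-state term of the gain inequality. Two of the
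three side conditions of the theorem become unnecessary. Second, when the decay
rate is at least quadratic and $\nabla W$ is at most linear near the origin, we
do not even need to differentiate $W$ along the sampled trajectory. In that case
the rule of \cite{tabuada} preserves the gain with no tightening.

The tools are classical. The decay inequality is from \cite{tabuada}, and
integral costs of event-triggered linear systems are bounded in terms of $V(x_0)$
in \cite{girard}. Exploiting the integrability of a perturbation is familiar from
cascade systems \cite{panteley}, and its differential counterpart is the
rescaling of a Lyapunov function \cite{sontag}. The Lipschitz estimate
\eqref{lip1} for the effect of sampling is the one used in \cite{gm}. Beyond
basic facts on differential equations, no result is quoted without proof.

Section \ref{sec:prelim} describes the setting. Section \ref{sec:main} contains
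the gain theorem and its proof, and Section \ref{sec:ex} gives an example. The
argument that events do not accumulate is placed in the Appendix.

\section{Preliminaries and Problem Statement}\label{sec:prelim}

\subsection{Notation and Definitions}

We write $|\cdot|$ for the Euclidean norm and $\mathcal{K}_\infty$ for the class
of increasing homeomorphisms of $\mathbb{R}_{\geq0}$. The plant is
\begin{equation}\label{plant}
\dot x=f(x,u,w),\qquad z=h(x,w),\qquad x(t_0)=x_0,
\end{equation}
with state $x\in\mathbb{R}^n$, control $u\in\mathbb{R}^m$ and disturbance
$w\in\mathbb{R}^q$. A feedback $k:\mathbb{R}^n\to\mathbb{R}^m$ is given.
Throughout, $f$ and $k$ are locally Lipschitz, $h$ is continuous, and all three
vanish at the origin. For fixed $Q,\varepsilon>0$ put
\[
\mathscr{W}_Q=\{w\in\mathcal{L}_2:\|w\|_\infty<Q\},\qquad
\mathscr{X}_0=\{\xi\in\mathbb{R}^n:|\xi|\leq\varepsilon\}.
\]
The hypotheses of \cite{gm} are stated for all of $\mathscr{W}_Q$, but are
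applied there to disturbances that are also bounded by a function of the state.
To cover both readings, let $\mathscr{D}$ be either one of the sets
\[
\mathscr{D}_1=\{(\xi,v):|v|<Q\},\qquad
\mathscr{D}_2=\{(\xi,v):|v|<Q,\ |v|\leq\gamma_3(|\xi|)\},
\]
where $\gamma_3\in\mathcal{K}_\infty$ is locally Lipschitz. We call
$w\in\mathscr{W}_Q$ \emph{admissible} if $(x(t),w(t))\in\mathscr{D}$ almost
everywhere along the solution. For $\mathscr{D}_1$, every $w\in\mathscr{W}_Q$ is
admissible.

\begin{deff}[cf.\ {\cite[Definition 2.5]{gm}}]\label{def:gain}
A closed loop is finite gain locally $\mathcal{L}_2$-stable, with zero bias and
gain at most $\Gamma$, if there is a continuous positive semi-definite function
$\mu$ such that
\begin{equation}\label{gain}
\int_{t_0}^T|z|^2\,dt\leq\Gamma^2\int_{t_0}^T|w|^2\,dt+\mu(x_0)
\end{equation}
for all $T\geq t_0$, all $x_0\in\mathscr{X}_0$ and all admissible $w$.
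\end{deff}

Letting $T\to\infty$ in \eqref{gain} gives $z\in\mathcal{L}_2$, which is the
local $\mathcal{L}_2$-stability also required in \cite{gm}.

\subsection{Problem Setup}

The state is sampled at instants $t_0<t_1<\cdots$, and $u=k(x(t_i))$ is held on
$[t_i,t_{i+1})$. With $e(t)=x(t_i)-x(t)$ on that interval, the closed loop is
\[
\mathscr{G}_e:\qquad \dot x=f(x,k(x+e),w),\qquad z=h(x,w).
\]
The state is locally absolutely continuous, also across sampling instants, and
inequalities along it are understood almost everywhere. The problem is to show
that a gain $\Gamma$ certified for $u=k(x)$ remains valid for $\mathscr{G}_e$.

\section{$\mathcal{L}_2$-gain Performance under Event Triggering}\label{sec:main}

The following are Assumptions 3.1 and 3.2 of \cite{gm}.

\begin{assumption}\label{as:W}
There are $\Gamma>0$ and a positive definite $\mathbf{C}^1$ function $W$ such
that, for all $(\xi,v)\in\mathscr{D}$,
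\begin{equation}\label{W}
|h(\xi,v)|^2-\Gamma^2|v|^2\leq-\nabla W(\xi)\cdot f(\xi,k(\xi),v).
\end{equation}
\end{assumption}

\begin{assumption}\label{as:V}
There are $\bar\sigma,\beta_1\in\mathcal{K}_\infty$ and a positive definite,
radially unbounded $\mathbf{C}^1$ function $V$ such that, for all
$(\xi,v)\in\mathscr{D}$ and $d\in\mathbb{R}^n$,
\begin{equation}\label{V}
\nabla V(\xi)\cdot f(\xi,k(\xi+d),v)\leq-\bar\sigma(|\xi|)+\beta_1(|d|).
\end{equation}
\end{assumption}

The set $\Omega=\{\xi:V(\xi)\leq\max_{\mathscr{X}_0}V\}$ is compact and contains
$\mathscr{X}_0$. There is $L>0$ such that, for $\xi,\eta\in\Omega$ and
$(\xi,v)\in\mathscr{D}$,
\begin{align}
|f(\xi,k(\eta),v)-f(\xi,k(\xi),v)|&\leq L|\eta-\xi|,\label{lip1}\\
|f(\xi,k(\eta),v)|&\leq L\max\{|\xi|,|\eta|\}.\label{lip2}
\end{align}
Both follow from Lipschitz continuity on compact sets, provided for \eqref{lip2}
that $|f(0,0,v)|$ is at most a constant times $|\xi|$. On $\mathscr{D}_2$ this
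holds because $|v|\leq\gamma_3(|\xi|)$. On $\mathscr{D}_1$ we even have
$f(0,0,v)=0$: by \eqref{V}, $V$ does not increase along
$\dot\xi=f(\xi,k(\xi),v)$, so the solution starting at $0$ stays there.

\medskip
\noindent\textit{Triggering Condition:} Fix $c\in(0,1)$. A \emph{threshold} is a
continuous function $\rho:\mathbb{R}_{\geq0}\to\mathbb{R}_{\geq0}$, positive on
$\mathbb{R}_{>0}$, with $\beta_1(\rho(r))\leq c\bar\sigma(r)$ for all $r$. In
particular $\rho(0)=0$. It defines the rule
\begin{equation}\label{rule}
t_{i+1}=\inf\{t>t_i:\ |x(t_i)-x(t)|\geq\rho(|x(t)|)\},
\qquad\inf\emptyset=\infty.
\end{equation}
In the degenerate case $x_0=0$ no further sample is taken, and $x\equiv0$ by
\eqref{lip2}. The rules of \cite{tabuada} and \cite{gm} are given, respectively,
by the thresholds
\begin{equation}\label{thresholds}
\rho_T(r)=\beta_1^{-1}(c\bar\sigma(r)),\qquad
\rho_G(r)=\bar\beta_1^{-1}\Big(\frac{c\bar\sigma(r)}{1+\sigma_0(r)}\Big),
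\end{equation}
where $\bar\beta_1(r)=\max\{\beta_1(r),r\}$. In \cite{gm} the weight is
$\sigma_0=L_fL_k\sigma_3$, where $L_f,L_k$ are Lipschitz constants of $f,k$ and
$|\nabla W(\xi)|\leq\sigma_3(|\xi|)$. Here $\sigma_0$ may be any continuous
nonnegative function.

Under \eqref{rule} we have $|e|\leq\rho(|x|)$ for as long as the solution exists.
Hence \eqref{V} gives the inequality of \cite{tabuada},
\begin{equation}\label{decay}
\dot V\leq-(1-c)\,\bar\sigma(|x|),
\end{equation}
and solutions starting in $\mathscr{X}_0$ remain in $\Omega$. They exist for all
time by Theorem \ref{thm:events} below, whose proof is independent of the next
result.

\begin{thm}\label{thm:main}
Let Assumptions \ref{as:W} and \ref{as:V} hold and let $\rho$ be a threshold.
Suppose that, for some $M>0$, at least one of the following holds:
\begin{itemize}
\item[(A)] $|\nabla W(\xi)|\,\rho(|\xi|)\leq M\bar\sigma(|\xi|)$ for all
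$\xi\in\Omega$;
\item[(B)] $|\nabla W(\xi)|\,|\xi|\leq M\bar\sigma(|\xi|)$ for all
$\xi\in\Omega$.
\end{itemize}
Then $\mathscr{G}_e$ under rule \eqref{rule} is finite gain locally
$\mathcal{L}_2$-stable with zero bias and gain at most $\Gamma$.
\end{thm}

\begin{proof}
Since $V\geq0$, integration of \eqref{decay} yields
\begin{equation}\label{integrable}
\int_{t_0}^T\bar\sigma(|x|)\,dt\leq\frac{V(x_0)}{1-c}.
\end{equation}
In case (A), by \eqref{W}, \eqref{lip1} and $|e|\leq\rho(|x|)$,
\[
\dot W+|z|^2-\Gamma^2|w|^2
\leq\nabla W(x)\cdot\big(f(x,k(x+e),w)-f(x,k(x),w)\big)
\leq LM\bar\sigma(|x|).
\]
In case (B), by \eqref{W} and \eqref{lip2},
\[
|z|^2-\Gamma^2|w|^2\leq-\nabla W(x)\cdot f(x,k(x),w)\leq LM\bar\sigma(|x|).
\]
Integrate whichever inequality applies, and use \eqref{integrable} and $W\geq0$.
This gives \eqref{gain} with $\mu=W+\frac{LM}{1-c}V$.
\end{proof}

Theorem 3.1 of \cite{gm} asserts the same conclusion for $\rho=\rho_G$, under the
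two assumptions and three side conditions:
\begin{itemize}
\item[(i)] $|\nabla W(\xi)|\leq\sigma_3(|\xi|)$ with
$\sigma_3\in\mathcal{K}_\infty$ locally Lipschitz;
\item[(ii)] $\bar\sigma^{-1}$, $\beta_1$ and $\gamma_3$ are locally Lipschitz;
\item[(iii)] $f$ and $k$ are locally Lipschitz.
\end{itemize}
Condition (iii) is our standing hypothesis, and $\gamma_3$ enters only through
the definition of $\mathscr{D}_2$. That theorem is therefore contained in the
following statement, which omits (i) and the conditions on $\bar\sigma^{-1}$ and
$\beta_1$.

\begin{cor}[Theorem of Ghodrat and Marquez]\label{cor:gm}
Let Assumptions \ref{as:W} and \ref{as:V} hold. For every continuous weight
$\sigma_0\geq0$, the system $\mathscr{G}_e$ with threshold $\rho_G$ is finite
gain locally $\mathcal{L}_2$-stable with zero bias and gain at most $\Gamma$.
\end{cor}

\begin{proof}
We have $\rho_G\leq\bar\beta_1\circ\rho_G\leq\bar\sigma$, so (A) holds with
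$M=\max_\Omega|\nabla W|$.
\end{proof}

\begin{rmk}
Only case (A) is needed for Corollary \ref{cor:gm}. The reinforced Lyapunov
inequality of \cite[Lemma 3.2]{gm} has disappeared, together with the comparison
function $\sigma_3$ and the need to match the constants in the rule with
Lipschitz constants valid on an invariant set. The constants $L$ and $M$ occur
only in the analysis, and their size is immaterial. In particular one may take
$\sigma_0=0$, which gives a rule that does not depend on $W$, $h$, $\Gamma$ or
$\varepsilon$. What the weight of \cite{gm} buys is the particular choice
$\mu=W+V$, which is not part of the statement of that theorem.
\end{rmk}

\begin{rmk}
It matters that the proof avoids the condition on $\bar\sigma^{-1}$, which a
footnote of \cite{gm} already says can be relaxed for the gain estimate. Taking
$d=0$ and $v=0$ in \eqref{V} gives
$\bar\sigma(|\xi|)\leq L|\nabla V(\xi)||\xi|=o(|\xi|)$ as $\xi\to0$, because
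$\nabla V$ is continuous and vanishes at the minimum of $V$. Thus
$\bar\sigma^{-1}$ is never Lipschitz at $0$ in this setting, and an argument
relying on that property would apply to no system.
\end{rmk}

If (i) is kept and the linear lower bound on $\bar\sigma$ implied by (ii) is
weakened to a quadratic one, the rule need not be tightened at all. The decay
rates in Examples 5.1--5.3 of \cite{gm} are of this kind.

\begin{cor}\label{cor:tabuada}
Let Assumptions \ref{as:W} and \ref{as:V} hold. Suppose that
$\bar\sigma(|\xi|)\geq a|\xi|^2$ and $|\nabla W(\xi)|\leq b|\xi|$ near the
origin, for some $a,b>0$. Then the conclusion of Theorem \ref{thm:main} holds for
every threshold, and in particular for $\rho_T$.
\end{cor}

\begin{proof}
The ratio $|\nabla W(\xi)||\xi|/\bar\sigma(|\xi|)$ is continuous for $\xi\neq0$
and at most $b/a$ near $0$. It is thus bounded on $\Omega\setminus\{0\}$, which
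is (B).
\end{proof}

It remains to justify that solutions exist for all time. Reference \cite{gm}
treats this separately, in its Theorem 3.2, using (ii). The next statement,
proved in the Appendix, needs no regularity of $\bar\sigma^{-1}$ or $\beta_1$.

\begin{thm}\label{thm:events}
Let Assumption \ref{as:V} hold, let $\rho$ be a threshold, let
$x_0\in\mathscr{X}_0$ and let $w$ be admissible. Then the solution of
$\mathscr{G}_e$ exists on $[t_0,\infty)$, and each bounded interval contains
finitely many sampling instants. If moreover $\rho(|\xi|)\geq p|\xi|$ on $\Omega$
for some $p>0$, then $t_{i+1}-t_i\geq p/((1+p)L)$ for every $i$.
\end{thm}

The second assertion is a variant of the inter-event bound of \cite{tabuada}. For
an exclusion of accumulation without a uniform bound, in the setting of delay
systems, see \cite{zhang}.

\section{Illustrative Example}\label{sec:ex}

\begin{exmp}
Take the plant of \cite[Example 5.1]{gm},
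\[
\dot x=-x^3+xw+u,\qquad z=x,
\]
with $k(x)=-x$, $Q=1/2$, $\varepsilon=1$, $\mathscr{D}=\mathscr{D}_1$ and
$V=W=x^2/2$. For $|v|<1/2$,
\[
-\xi^4+\xi^2v-\xi^2\leq\tfrac14v^2-\xi^2,\qquad
-\xi^4+\xi^2v-\xi^2-\xi d\leq-\tfrac14\xi^2+d^2.
\]
Both assumptions therefore hold, with $\Gamma=1/2$, $\bar\sigma(r)=r^2/4$ and
$\beta_1(r)=r^2$. By Corollaries \ref{cor:gm} and \ref{cor:tabuada}, both
thresholds in \eqref{thresholds} preserve the gain bound $1/2$.

Their sampling behaviour differs. Since $\rho_T(r)=\sqrt c\,r/2$, Theorem
\ref{thm:events} gives a uniform lower bound on its inter-event times. For
$\rho_G$, take $w=0$ and $x_0\in(0,1]$. On $[t_i,t_{i+1})$ we have
$|e|\leq cx^2/4$, so the state stays positive, and $\dot x\leq-x(t_i)\leq-x$.
Hence
\[
(t-t_i)\,x(t_i)\leq e(t)\leq c\,x(t_i)^2/4,
\]
and $t_{i+1}-t_i\leq c\,x(t_i)/4\to0$. Thus the events of $\rho_G$ do not
accumulate, but they are not uniformly separated either. (The simulations of this
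plant in \cite{gm} use a linear threshold derived by hand.)
\end{exmp}

\section{Conclusion}

Under Assumptions \ref{as:W} and \ref{as:V}, with locally Lipschitz plant and
feedback, the gain theorem of \cite{gm} follows from the integrability estimate
\eqref{integrable} and one Lipschitz bound. The weight in the triggering rule is
not needed. With at least quadratic decay and an at most linear storage gradient
near the origin, the rule of \cite{tabuada} suffices. Like the theorem itself,
the argument depends on the absence of a disturbance term on the right of
\eqref{V}, and it does not cover the additive disturbances of
\cite{borgers,gm2}.

\section{Appendix}

\begin{proof}[Proof of Theorem \ref{thm:events}]
The case $x_0=0$ was settled after \eqref{rule}. Suppose that
$x(t_i)\in\Omega\setminus\{0\}$. With the control held, a local solution exists,
and $t_{i+1}>t_i$ because $\rho(|x(t_i)|)>0$. By \eqref{decay} the solution stays
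in the compact set $\Omega$, so it continues up to $t_{i+1}$. If $t_{i+1}$ is
finite, continuity gives
\begin{equation}\label{event}
|x(t_i)-x(t_{i+1})|=\rho(|x(t_{i+1})|).
\end{equation}
As $\rho(0)=0$ and $x(t_i)\neq0$, this forces $x(t_{i+1})\neq0$, and the
construction can be repeated.

Assume that $t_i\uparrow t_*<\infty$. Since $\dot x$ is bounded, $x(t)$ has a
limit $x_*$ as $t\uparrow t_*$. By \eqref{event}, $\rho(|x_*|)=0$, so $x_*=0$.
Let $m_i=\sup_{[t_i,t_*)}|x|>0$. On $[t_i,t_*)$ the state and the held sample
both have norm at most $m_i$, so $|\dot x|\leq Lm_i$ by \eqref{lip2}. Integrating
backwards from $t_*$ gives $m_i\leq Lm_i(t_*-t_i)$, which is false for large $i$.
This proves the first assertion.

For the second, let $\Delta=t_{i+1}-t_i$ be finite and put
$m=\max_{[t_i,t_{i+1}]}|x|>0$. By \eqref{lip2}, any two values of $x$ on this
interval differ by at most $Lm\Delta$. Hence $p|x(t_{i+1})|\leq Lm\Delta$ by
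\eqref{event}, and
\[
m\leq|x(t_{i+1})|+Lm\Delta\leq(1+1/p)Lm\Delta .
\]
Dividing by $m$ gives the bound.
\end{proof}

\end{document}
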